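\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}

\title{\textsc{A short proof of coverage for the mixture order confidence set}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence set for the order of a Gaussian mixture can be built by testing each candidate order against a selected reference order. Casa and Ferrari derive the asymptotic coverage of such a set from Vuong's theory of likelihood ratio tests. In this paper, we give a direct proof that replaces this theory by one inequality: the log-likelihood lies below a paraboloid on the whole parameter space. We also show that the original statement needs a qualification. It holds for every selection rule if at most two orders attain the smallest Kullback--Leibler divergence, which is automatic for nested or correctly specified models. It holds with any number of ties if the reference order is fixed or independent of the sample. It is false if three or more orders tie and the reference is selected by BIC, and we construct an example of this kind that satisfies all the original assumptions.
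\end{abstract}

\noindent\textbf{Keywords:} Gaussian mixtures, order selection, model selection confidence sets, Vuong statistic, selection bias.

\section{Introduction}\label{sec:intro}

Gaussian mixtures with different numbers of components often fit a sample about equally well, so it is useful to report a set of plausible orders. Model selection confidence sets (MSCS) were developed by \citet{ferrari2015} for linear regression and by \citet{zheng2019} for regular likelihood models. Sample splitting gives lower confidence bounds for a mixture order \citep{nguyen2022} and confidence sets for the correctly specified models in a list \citep{tse2027}. \citet{casa2025} instead use the full sample, allow misspecification, and retain the orders that are not significantly worse than an arbitrarily selected reference order. Their Theorem~1 asserts that this set covers the optimal order with asymptotic probability at least $1-\alpha$.\footnote{We refer throughout to the version of their paper with Conditions C1--C5 and normal critical values. An earlier version studies a different set, calibrated by weighted chi-squared quantiles.}

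Their proof, the only one we know of, checks the assumptions of \citet{vuong1989} and invokes his Theorem~5.1. That theorem rests on the consistency and asymptotic normality of maximum likelihood estimators under misspecification \citep{white1982}, an expansion of the likelihood ratio, and a consistency result for the variance estimator. It also concerns a fixed pair of models, whereas the reference order depends on the data.

This paper gives a self-contained proof. A single use of the uniform law of large numbers places the log-likelihood below a paraboloid on the whole parameter space. This shows at once that the estimator is consistent and that estimation changes the log-likelihood only by $O_p(1)$. What remains is the central limit theorem for a sample mean. There is no preliminary consistency argument, no score equation or inverse Hessian, and no limit law for the estimator. The assertion cannot be proved in its literal generality, because it has a counterexample. We prove it in the cases listed in Theorem~\ref{thm:coverage}. Theorem~\ref{thm:sharp} shows that, for the BIC reference used by Casa and Ferrari and any $\alpha\le 1/2$, these are all the cases in which it is true.

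Our argument builds on familiar ideas. Uniform control of a normalized Taylor remainder is standard in M-estimation \citep{pollard1985}, and polar-type coordinates were used for mixture likelihoods by \citet{dacunha1999}. The identifiability argument is due to \citet{teicher1963}. The bias caused by testing against a model chosen from the same data is well known in other settings \citep{shimodaira1998,goldman2000}. We add the short route to coverage, the exact condition on ties, and an example within the stated assumptions.

\section{Confidence set construction}\label{sec:construction}

Let $X_1,\dots,X_n$ be observations on a real random variable $X$ with density $h$. For each order $k\in\cK=\{1,\dots,k_{\max}\}$, consider the mixtures
\[
f(x;\theta_k)=\sum_{j=1}^k\pi_j\,\phi(x;\mu_j,\sigma_j^2),\qquad \theta_k\in\Theta_k,
\]
where $\phi$ is the Gaussian density and $\theta_k$ lists the $p_k=3k-1$ free parameters. We call a parameter admissible if all its weights and variances are positive. The admissible parameters form an open convex subset of $\mathbb{R}^{p_k}$, which contains $\Theta_k$.

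Write $L_k(\theta_k)=\E\log f(X;\theta_k)$ and $M_k=\sup_{\Theta_k}L_k$. The Kullback--Leibler divergence of model $k$ from $h$ is $\KL(k)=\E\log h(X)-M_k$, so orders are compared through $M_k$. The optimal order $k_0$ is the smallest maximizer of $M_k$, and the orders tied with it form the set
\[
\cT=\{k\in\cK: k\ne k_0,\ M_k=M_{k_0}\}.
\]
The models are \emph{nested} if, for $k<k_{\max}$, every density in model $k$ also belongs to model $k+1$. This holds under the usual constraints, namely common bounds on the means and variances and a common lower bound of at most $1/(2k_{\max})$ on the weights: one can split the heaviest component in half.

Let $\hat\theta_k$ maximize $\ell(\theta_k)=\sum_i\log f(X_i;\theta_k)$ over $\Theta_k$. For two orders $k$ and $l$, let $\Lambda(k,l)$ be the sum, and $\hat\omega(k,l)$ the empirical standard deviation, of the differences $d_i=\log f(X_i;\hat\theta_k)-\log f(X_i;\hat\theta_l)$. Given a penalty $\delta_n$, which may depend on the sample, and a reference order $\hat k\in\cK$, the test statistic and the MSCS are
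\[
V(k,l)=\frac{\Lambda(k,l)-\delta_n(k,l)}{\sqrt n\,\hat\omega(k,l)},
\qquad
\hat\Gamma=\{k\in\cK: V(\hat k,k)\le z_\alpha\}\cup\{\hat k\}.
\]
Here $z_\alpha$ is the upper $\alpha$-quantile of $\mathcal N(0,1)$, with $0<\alpha<1$. A ratio with zero denominator is read as $-\infty$, $0$ or $+\infty$ according to the sign of its numerator. The coverage property is
\begin{equation}\label{eq:coverage}
\liminf_{n\to\infty}\PP(k_0\in\hat\Gamma)\ge1-\alpha .
\end{equation}
We use the lower limit because the limit need not exist for an arbitrary $\hat k$.

\section{Asymptotic coverage of the MSCS}\label{sec:theory}

We work under the conditions of \citet{casa2025}, imposed for all $k,l\in\cK$.
\begin{itemize}
\item[(C1)] The sample is i.i.d., $h>0$ and $\E X^4<\infty$.
\item[(C2)] $\Theta_k$ is compact.
\item[(C3)] $L_k$ has a unique maximizer $\theta_k^*$ on $\Theta_k$, and it is an interior point.
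\item[(C4)] $A_k=-\E\,\nabla^2\log f(X;\theta_k^*)$ is positive definite.
\item[(C5)] $\delta_n(k,l)=o_p(\sqrt n)$.
\end{itemize}
Derivatives are taken in the parameter, and we write $f_k^*=f(\cdot;\theta_k^*)$. We use the uniform law of large numbers in the following form \citep[Theorem~2]{jennrich1969}. Suppose $\psi(x,s)$ is measurable in $x$ and continuous in $s$ on a compact Euclidean set, with $\E\sup_s|\psi(X,s)|<\infty$. Then, almost surely, $n^{-1}\sum_i\psi(X_i,s)$ converges uniformly to the continuous function $\E\psi(X,s)$.

\begin{theorem}\label{thm:coverage}
Under C1--C5, the coverage property \eqref{eq:coverage} holds in each of the following cases.
\begin{itemize}
\item[(a)] $\hat k$ is arbitrary and $|\cT|\le1$.
\item[(b)] $\hat k$ is arbitrary, and either the models are nested or $\KL(k_0)=0$. In this case $\cT=\emptyset$ and the coverage probability tends to one.
\item[(c)] $\cT$ is arbitrary, and $\hat k$ is nonrandom, is independent of the sample, or converges in probability to a constant, not necessarily $k_0$.
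\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a paraboloid above the log-likelihood.}
Fix $k$ and drop it from the notation. Write $g(x,\theta)=\log f(x;\theta)=\log\sum_je^{q_j}$, where $q_j=\log\{\pi_j\phi(x;\mu_j,\sigma_j^2)\}$ is a quadratic in $x$ with coefficients smooth in $\theta$. The weights $w_j=e^{q_j}/f$ sum to one, and
\[
\nabla g=\sum_jw_j\nabla q_j,\qquad
\nabla^2g=\sum_jw_j(\nabla^2q_j+\nabla q_j\nabla q_j^\top)-\nabla g\,\nabla g^\top .
\]
Hence, on the convex hull of $\Theta$, which is compact and admissible,
\begin{equation}\label{eq:envelope}
|g|+\|\nabla g\|\le C(1+x^2),\qquad\|\nabla^2g\|\le C(1+x^4).
\end{equation}
By C1, the score $\nabla g(X,\theta^*)$ has finite variance and mean $\nabla L(\theta^*)$, which is zero by C3. Thus $S_n=\nabla\ell(\theta^*)=O_p(\sqrt n)$.

Write $\theta=\theta^*+ru$, with $(r,u)$ in the compact set $\{r\ge0,\ \|u\|=1,\ \theta^*+ru\in\Theta\}$. Taylor's formula gives
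\begin{gather*}
g(x,\theta)-g(x,\theta^*)=r\,u^\top\nabla g(x,\theta^*)+r^2R(x,r,u),\\
R(x,r,u)=\int_0^1(1-s)\,u^\top\nabla^2g(x,\theta^*+sru)\,u\,ds .
\end{gather*}
The function $R$ is continuous and bounded in absolute value by $C(1+x^4)$. Its mean is negative everywhere. For $r>0$ it equals $\{L(\theta)-L(\theta^*)\}/r^2$, which is negative by C3. For $r=0$ it equals $-u^\top Au/2$, which is negative by C4. By compactness and the uniform law, there is $c>0$ such that, almost surely for large $n$, $\sum_iR(X_i,r,u)\le-cn$ for all $(r,u)$. Therefore
\begin{equation}\label{eq:paraboloid}
\ell(\theta)-\ell(\theta^*)\le S_n^\top(\theta-\theta^*)-cn\|\theta-\theta^*\|^2\qquad\text{for all }\theta\in\Theta .
\end{equation}
The left side is nonnegative at $\hat\theta$, so
\begin{equation}\label{eq:rates}
\|\hat\theta-\theta^*\|\le\frac{\|S_n\|}{cn}=o_p(1),\qquad
0\le\ell(\hat\theta)-\ell(\theta^*)\le\frac{\|S_n\|^2}{cn}=O_p(1).
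\end{equation}

\emph{Step 2: $f_k^*\ne f_l^*$ for $k\ne l$.}
The $k$ components of $\theta_k^*$ are distinct. Otherwise, moving a little weight between two equal components would give another maximizer in $\Theta_k$, contrary to C3. Distinct Gaussian densities are linearly independent, because among finitely many of them the one with lexicographically largest $(\sigma^2,\mu)$ dominates the others as $x\to\infty$. So $f_k^*$ determines $k$.

\emph{Step 3: coverage.}
Fix $k\ne k_0$ and put $D_k=\log(f_k^*/f_{k_0}^*)$. This function is continuous, and it is nonconstant by Step~2, since proportional densities are equal. By C1 and \eqref{eq:envelope}, $\omega_k^2=\Var\,D_k(X)$ is positive and finite. For the pair $(k,k_0)$, \eqref{eq:envelope} also gives
\[
|d_i-D_k(X_i)|\le C(1+X_i^2)\bigl(\|\hat\theta_k-\theta_k^*\|+\|\hat\theta_{k_0}-\theta_{k_0}^*\|\bigr).
\]
By \eqref{eq:rates} and C1, these errors have root mean square $o_p(1)$, so the triangle inequality gives $\hat\omega(k,k_0)=\omega_k+o_p(1)$. By \eqref{eq:rates} and C5,
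\begin{equation}\label{eq:linear}
\Lambda(k,k_0)=\sum_iD_k(X_i)+O_p(1),\qquad
V(k,k_0)=\frac{n^{-1/2}\sum_iD_k(X_i)+o_p(1)}{\omega_k+o_p(1)} .
\end{equation}
The mean $\E D_k(X)=M_k-M_{k_0}$ is zero for $k\in\cT$ and negative otherwise. By the central limit theorem, $\PP\{V(k,k_0)>z_\alpha\}$ tends to $\alpha$ in the first case and to $0$ in the second. Since $\hat k\in\hat\Gamma$, we obtain, for every $\hat k$,
\begin{equation}\label{eq:miss}
\PP(k_0\notin\hat\Gamma)=\sum_{k\in\cT}\PP\{\hat k=k,\ V(k,k_0)>z_\alpha\}+o(1)\le|\cT|\,\alpha+o(1).
\end{equation}

This proves (a). For (b), suppose $k\in\cT$, so that $k>k_0$. If the models are nested, $f_{k_0}^*$ belongs to model $k$ and attains $M_k$, so $f_k^*=f_{k_0}^*$ by C3. If $\KL(k_0)=0$, both densities equal $h$ almost everywhere. Either conclusion contradicts Step~2, so $\cT=\emptyset$. For (c), if $\hat k$ is nonrandom or independent of the sample, the sum in \eqref{eq:miss} equals $\alpha\,\PP(\hat k\in\cT)+o(1)$. If $\hat k$ converges in probability to a constant, all its terms but at most one tend to zero.
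\end{proof}

The proof of \citet{casa2025} uses the equality $\KL(k_0)=0$ and applies Vuong's theorem as though $\hat k$ were fixed. Neither is among their hypotheses. Cases (b) and (c) show that either one alone is enough.

When $\cT=\emptyset$, even the paraboloid and C4 can be dispensed with. The uniform law applied to $\log f$ gives $\Lambda(k,k_0)/n\to M_k-M_{k_0}<0$ for every $k\ne k_0$, and \eqref{eq:envelope} gives $\hat\omega(k,k_0)=O_p(1)$. Hence each of these finitely many statistics $V(k,k_0)$ tends to $-\infty$ in probability, and the coverage tends to one.

Condition C3 may also be read as uniqueness up to relabelling of the components. There are then finitely many maximizers, so Step~2 is unchanged. In Step~1, fix an interior maximizer $\theta^*$ and replace each point of $\Theta$ by those of its relabellings that are nearest to $\theta^*$. The resulting set is compact, describes the same densities, and has $\theta^*$ as its unique maximizer. Since the components of $\theta^*$ are distinct, it remains an interior point, and the proof applies as written.

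\section{A counterexample}\label{sec:example}

In this section, we show that the restriction on ties cannot be removed. The reference is the BIC order, which maximizes $\ell(\hat\theta_k)-(p_k/2)\log n$.

\begin{theorem}\label{thm:sharp}
Let $\hat k$ be the BIC order and let $0<\alpha\le1/2$.
\begin{itemize}
\item[(i)] Under C1--C5, if $|\cT|\ge2$, then $\limsup_n\PP(k_0\in\hat\Gamma)<1-\alpha$. Thus \eqref{eq:coverage} holds if and only if $|\cT|\le1$.
\item[(ii)] For $k_{\max}=4$, there are a density $h$ and sets $\Theta_1,\dots,\Theta_4$ satisfying C1--C4 for which $k_0=2$ and $\cT=\{3,4\}$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (i)]
Put $W_{n,k}=n^{-1/2}\Lambda(k,k_0)$. By \eqref{eq:linear}, $(W_{n,k})_{k\in\cT}$ converges in law to a centred normal vector $(W_k)_{k\in\cT}$ with the covariance matrix of $(D_k(X))_{k\in\cT}$. Choose $a\in\cT$ with the largest $\omega_a$, and any other $b\in\cT$.

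The correlation of $W_a$ and $W_b$ is less than one. Otherwise $D_b=\gamma D_a$ for some $\gamma>0$, because both functions are continuous and centred and $h>0$. The nonconstant function $\rho=f_a^*/f_{k_0}^*$ would then satisfy $\int\rho f_{k_0}^*=\int\rho^\gamma f_{k_0}^*=1$. The strict form of Jensen's inequality forces $\gamma=1$, so $f_a^*=f_b^*$, contrary to Step~2. It follows that
\[
\PP\{\max(W_a,W_b)>\omega_az_\alpha\}=\alpha+\PP(W_a\le\omega_az_\alpha<W_b)>\alpha .
\]
Hence, for some $y>\omega_az_\alpha\ge0$, the events $E_n=\{\max(W_{n,a},W_{n,b})>y\}$ satisfy $\liminf_n\PP(E_n)>\alpha$.

On $E_n$, the definition of BIC gives $W_{n,\hat k}\ge y-O(n^{-1/2}\log n)$. Also $W_{n,k_0}=0$, and $W_{n,k}\to-\infty$ in probability for the other $k\notin\cT$. So on $E_n$, outside an event of vanishing probability, we have $\hat k\in\cT$ and
\[
V(\hat k,k_0)\ge\frac{y-o_p(1)}{\omega_a+o_p(1)}>z_\alpha ,
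\]
which means that $k_0\notin\hat\Gamma$.
\end{proof}

\begin{proof}[Proof of (ii)]
We place six narrow clusters on the line and let each of the orders $2,3,4$ fit a different group of them closely. We then adjust the masses of the groups until the three orders tie.

\emph{The density.}
Let $G_2=\{1\}$, $G_3=\{2,3\}$ and $G_4=\{4,5,6\}$. For a probability vector $\lambda=(\lambda_2,\lambda_3,\lambda_4)$, let $J$ take each value $j\in G_k$ with probability $P_j=\lambda_k/(k-1)$. Put
\[
X=J+\varepsilon\xi+tY,
\]
where $\xi$ is uniform on $\{-1,1\}$, $Y$ is standard normal, and $J,\xi,Y$ are independent. Condition C1 holds whenever $t>0$.

\emph{The models.}
For $k\in\{2,3,4\}$, index the $k$ components by $\{0\}\cup G_k$. Give component $0$ mean $m_0$ and variance $v_0$, and give component $j\in G_k$ mean $j+\varepsilon m_j$ and variance $\varepsilon^2v_j$. Let $\tau$ list the free coordinates among the $\pi_j,m_j,v_j$. For fixed $\varepsilon>0$, the map $\tau\mapsto\theta_k$ is an affine bijection. Set $N=\log(1/\varepsilon)$ and $F_k(\tau)=L_k(\theta_k)-N\lambda_k$.

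First take $t=0$, so that $X$ has the twelve atoms $j\pm\varepsilon$. As $\varepsilon\to0$, a component indexed by $i\in G_k$ with $i\ne j$ is exponentially small at $j\pm\varepsilon$, and so are its $\tau$-derivatives. Hence $f(j\pm\varepsilon;\theta_k)\to\pi_0\phi(j;m_0,v_0)$ for $j\notin G_k$, and $\varepsilon f(j\pm\varepsilon;\theta_k)\to\pi_j\phi(\pm1;m_j,v_j)$ for $j\in G_k$. These limits are positive and hold in the $C^2$ norm on compact sets of admissible $\tau$. In the same norm, and uniformly in $\lambda$, $F_k$ therefore tends to
\[
Q_k(\tau)=\sum_{j\notin G_k}P_j\log\{\pi_0\phi(j;m_0,v_0)\}+\sum_{j\in G_k}P_j\,\E\log\{\pi_j\phi(\xi;m_j,v_j)\}.
\]
This function separates into a multinomial log-likelihood for the weights and $k$ Gaussian log-likelihoods, each for a distribution with positive variance. At $\bar\lambda=(1/3,1/3,1/3)$, it thus has a maximizer with negative definite Hessian. On a small closed ball $B_k$ of admissible parameters centred there, $Q_k$ has the following property, which is open in $C^2(B_k)$:
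\begin{quote}
(P) The Hessian is negative definite throughout $B_k$, and the value at the centre exceeds every value on the boundary.
\end{quote}

Choose a closed disc $\Delta$ in the interior of the probability simplex, with centre $\bar\lambda$ and radius $\eta>0$, on which all three $Q_k$ retain (P) and $\Var\,J>1$. This is possible because $\Var\,J=109/36$ at $\bar\lambda$. Let $H$ be one plus the maximum of $|Q_k(\tau)|$ over $k$, $\tau\in B_k$ and $\lambda\in\Delta$. Fix $\varepsilon$ so small that $N>\max(3H,\sqrt3H/\eta)$ and that, for all $\lambda\in\Delta$, each $F_k$ satisfies (P) and $|F_k|<H$ on $B_k$.

Next fix $t>0$ so small that these two properties persist. Such a $t$ exists because, by \eqref{eq:envelope} and dominated convergence, $F_k$ is continuous in $t$ as an element of $C^2(B_k)$. The continuity is uniform in $\lambda$, since $F_k$ is linear in $\lambda$. Let $\Theta_k$ be the image of $B_k$. By (P), Conditions C2--C4 hold for $k=2,3,4$ and every $\lambda\in\Delta$.

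\emph{The tie.}
We have $M_k=N\lambda_k+\beta_k(\lambda)$, where $\beta_k=\max_{B_k}F_k$ is continuous in $\lambda$ and $|\beta_k|<H$. Let $\bar\beta$ be the average of $\beta_2,\beta_3,\beta_4$. The continuous map
\[
\lambda\longmapsto\Bigl(\frac13-\frac{\beta_k(\lambda)-\bar\beta(\lambda)}{N}\Bigr)_{k=2,3,4}
\]
takes values whose coordinates sum to one and which lie within $\sqrt3H/N<\eta$ of $\bar\lambda$. It therefore maps $\Delta$ into itself, and it has a fixed point by Brouwer's theorem. At that point,
\[
M_2=M_3=M_4=N/3+\bar\beta>0 .
\]
Finally, for this $\lambda$, let $\Theta_1$ be a small closed disc around $(\E X,\Var\,X)$. Then C2--C4 hold for $k=1$, and $M_1=-\tfrac12\log(2\pi e\,\Var\,X)<0$, since $\Var\,X\ge\Var\,J>1$. Hence $k_0=2$ and $\cT=\{3,4\}$.
\end{proof}

\section{Discussion and future directions}\label{sec:discussion}

The coverage of the MSCS follows from the paraboloid bound \eqref{eq:paraboloid} and the central limit theorem. The only obstruction is a data-driven choice among several orders tied with $k_0$, and it requires models that are both misspecified and non-nested. It is also easy to remove. By \eqref{eq:miss}, for $k_{\max}\ge2$, replacing $z_\alpha$ with $z_{\alpha/(k_{\max}-1)}$ gives \eqref{eq:coverage} for every reference order under C1--C5 alone.

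The proof also shows how strong the assumptions are. For nested models, $M_k$ is nondecreasing and $\cT$ is empty, so C1--C4 force $k_0=k_{\max}$. They therefore exclude the overfitted orders that make mixture likelihoods irregular. The limiting coverage is then one for every $\alpha$, much as \citet{leeb2019} observed for model confidence bounds in regression. It would be useful to have guarantees for this set that allow overfitted orders, or that hold uniformly over densities for which two orders are nearly tied. The variance $\omega_k^2$ can degenerate in both settings, so a different argument would be needed.

\end{document}
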